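\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\yhat}{\hat Y}
\newcommand{\LU}{\mathrm L_{\U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
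\newcommand{\Mix}{\mathrm{Mix}}

\title{Optimal Regret for Robust Online Learning\\ with Full and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust online learning, the learner must label a perturbed input before it sees the clean one. Ashkezari showed that the optimal regret of a binary class over $T$ rounds is $\Omega(\sqrt{LT})$ and $O(\sqrt{LT\log T})$, where $L$ is the $\U$-adversarial Littlestone dimension. We show that, for every class and every label space, the optimal regret is $\Theta(\sqrt{L\cdot\OPT}+L)$, where $\OPT$ bounds the robust loss of the best hypothesis, and that it never exceeds $3\sqrt{LT}$. Both upper bounds come from an explicit reduction to the realizable case. We then show that a logarithmic factor is unavoidable under bandit feedback. With $K\ge3$ labels and $T\ge KL$, the worst-case optimal regret over classes of dimension at most $L$, for $L\ge3$, is $\Theta(\sqrt{KLT\log_K(T/L)})$. As far as we know, the multiclass bound in terms of $\OPT$ and the bandit rate are new even without perturbations.
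\end{abstract}

\section{Introduction}
We study the agnostic version of the robust online learning game of Ashkezari \cite{Ash26}. In each round the learner is shown a perturbed input and guesses its label. Only afterwards is it told the clean input and the label. It competes with a class of hypotheses, and a hypothesis is charged for a round unless it is correct on every allowed perturbation of the clean input.

In the realizable case, \cite{Ash26} proves that the optimal mistake bound equals a dimension $L=\LU(\cH)$ of the class. In the agnostic case, that paper proves the regret bound $O(\sqrt{LT\log T})$ for binary labels. It asks whether the logarithm is needed, and what happens when the learner is given less information. We address the following questions:
\begin{itemize}
\item What is the optimal regret, as a function of the horizon and of the loss of the best hypothesis?
\item How does the answer change when the label, the clean input, or the perturbation function is hidden from the learner?
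\end{itemize}

\subsection*{Related work}
Apart from \cite{Ash26}, the results discussed here concern learning without perturbations, where $L$ is the Littlestone dimension \cite{Lit88,DSBS15}. For binary classes, the regret bound $O(\sqrt{LT\log T})$ of \cite{BPS09} was improved to $O(\sqrt{LT})$ by Alon et al.\ \cite{ABD21}, with a nonconstructive argument based on fractional covers. Filmus et al.\ \cite{FHMM23} deduced the optimal rate $\Theta(\sqrt{L\cdot\OPT}+L)$ for binary classes.

For arbitrary label spaces, Hanneke et al.\ \cite{HMR23} obtained $O(\sqrt{LT\log(eT/L)})$. The work closest to ours is that of Ashkezari and Ben-David \cite{AB26}, who recently improved this to $O(\sqrt{LT})$. They construct one-sided fractional covers, pass to a dual game by the minimax theorem, and apply chaining there. Their theorem concerns a fixed horizon and the ordinary loss, although we expect that their method also gives $O(\sqrt{LT})$ for the robust loss. We go further by replacing $T$ with $\OPT$. In addition, our learner is explicit, and our bound in terms of $T$ has a small constant. Lemma~\ref{lem:experts} below is an exponential-moment form of their cover. The idea of nesting exponential weights over several scales comes from \cite{CL99,GG15}, and our suggestions play a role similar to the predictable sequences of \cite{RS13}. The main new step is Lemma~\ref{lem:step}, which makes the nesting work when the approximation is only one-sided.

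For bandit feedback with $K$ labels, Daniely and Helbertal \cite{DH13} proved the bound $O(\sqrt{KLT\log(KT)})$. Erez et al.\ \cite{ECK24} determined the rate for finite classes up to logarithmic factors. In particular, they proved an $\tilde\Omega(\sqrt{KT})$ lower bound in the setting where each round has a single correct label. We determine the logarithmic factor in the worst-case bound in terms of $K$, $L$ and $T$.

\subsection*{Contributions}
\begin{itemize}
\item For every label space, we give a learner with regret at most $3\sqrt{LT}$. This closes the gap left in \cite{Ash26}. We also give a learner with regret $O(\sqrt{L\cdot\OPT}+L)$ that knows neither $T$ nor $\OPT$, and a matching lower bound for every class (Theorem~\ref{thm:main}).
\item For bandit feedback, $K,L\ge3$ and $T\ge KL$, we show that the worst-case rate is $\Theta(\sqrt{KLT\log_K(T/L)})$ (Theorems~\ref{thm:bandit-upper} and~\ref{thm:bandit-lower}). Thus three labels suffice to force regret of order $\sqrt{T\log T}$ on a fixed class of finite dimension.
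\item We extend the full-feedback upper bounds, and characterize learnability, when the clean input is never revealed and when the perturbation function belongs to an arbitrary, possibly infinite, family (Section~\ref{sec:hidden}).
\end{itemize}

\section{Setup and Problem Formulation}
Let $\X$ be an instance space, $\Y$ a label space of any cardinality, and $\cH\subseteq\Y^\X$ a nonempty class. The allowed perturbations of $x$ form a set $\U(x)\subseteq\X$. An \emph{example} is a triple $(z,x,y)$ with $z\in\U(x)$ and $y\in\Y$. A hypothesis $h$ \emph{fits} this example if $h(z')=y$ for all $z'\in\U(x)$. Its robust loss on the example is $0$ in that case and $1$ otherwise.

\begin{definition}[Agnostic Robust Online Learning \cite{Ash26}]
\label{def:game}
Round $t$ has three steps.
\begin{enumerate}[label=(\alph*)]
\item The learner is shown $Z_t$.
\item It chooses a distribution $P_t$ on $\Y$ and predicts $\yhat_t\sim P_t$.
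\item It is shown $X_t$ and $Y_t$, where $(Z_t,X_t,Y_t)$ is an example.
\end{enumerate}
\end{definition}

For a fixed sequence $S$ of $T$ examples, define
\[
M=\sum_{t=1}^T\PP(\yhat_t\ne Y_t),\qquad
\OPT=\min_{h\in\cH}\bigl|\{t: h\text{ does not fit }(Z_t,X_t,Y_t)\}\bigr|,\qquad
\Reg=M-\OPT .
\]
We write $S_J$ for the subsequence indexed by $J\subseteq[T]$. For a deterministic learner $\A$, we write $\A(S_J)(z)$ for its prediction on $z$ after the history $S_J$.

\begin{remark}
For our full-feedback learners, $P_t$ is finitely supported and is determined by $Z_t$ and the earlier examples. Hence $M=\sum_t(1-P_t(Y_t))$. Our bounds on this sum hold for every sequence, so they also apply to an adaptive adversary that sees $P_t$, but not $\yhat_t$, before choosing $(X_t,Y_t)$. We do not restrict computation.
\end{remark}

\begin{definition}[$\U$-adversarial Littlestone Dimension \cite{Ash26}]
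\label{def:dim}
Consider a complete binary tree in which the two edges leaving each internal node carry examples $(z,x^0,y^0)$ and $(z,x^1,y^1)$, with the same $z$ and with $y^0\ne y^1$. The tree is \emph{shattered} by $\cH$ if, for each root-to-leaf path, some $h\in\cH$ fits all the examples on the path. The dimension $\LU(\cH)$ is the supremum of the depths of shattered trees, and $\LU(\emptyset)=-1$.
\end{definition}

We need the realizable upper bound of \cite{Ash26}. We include a direct proof, in the style of \cite{Lit88}, because it is reused in Section~\ref{sec:hidden}.

\begin{lemma}[\cite{Ash26}]
\label{lem:soa}
If $\LU(\cH)<\infty$, there is a deterministic learner that makes at most $\LU(\cH)$ mistakes on every sequence with $\OPT=0$.
\end{lemma}
\begin{proof}
Let $\cV$ be the set of hypotheses that fit all past examples, and let $\cV_e$ consist of those that also fit $e$. Suppose $\cV\ne\emptyset$. Given $z$, at most one label $y$ has an example $e=(z,x,y)$ with $\LU(\cV_e)=\LU(\cV)$. Otherwise we could join two shattered trees under a new root and obtain a tree of depth $\LU(\cV)+1$ shattered by $\cV$. The learner predicts this label if it exists, and a fixed default label in all other cases. When $\OPT=0$, the set $\cV$ stays nonempty and each mistake lowers its dimension.
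\end{proof}

\section{Optimal regret bounds for agnostic robust online learning}
\label{sec:full}
Throughout this section we fix a deterministic learner $\A$ and an integer $d\ge1$. Given a sequence $S$ of length $T$, call $G\subseteq[T]$ \emph{good} if $\A$ makes at most $d$ mistakes on $S_J$ for every $J\subseteq G$. Whenever a good set is under discussion, we write $k=T-|G|$. In the application, $\A$ is the learner of Lemma~\ref{lem:soa} and $G$ is the set of rounds fitted by the best hypothesis.

We build a learner whose expected number of mistakes is not much larger than $k$. We first give the learner a suggested label in each round, and compensate it whenever the suggestion is wrong on $G$. We then reduce the compensation in stages, and finally remove the suggestions.

\subsection{Experts with random memory}
Each $\omega\in\{0,1\}^{\mathbb N}$ defines an expert. It starts with $J_0=\emptyset$ and predicts $a_t^\omega=\A(S_{J_{t-1}})(Z_t)$ in round $t$. It sets $J_t=J_{t-1}\cup\{t\}$ if $a_t^\omega\ne Y_t$ and $\omega_t=1$, and $J_t=J_{t-1}$ otherwise.

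Fix a parameter $s>0$, and let $\E_\omega$ denote expectation over independent bits $\omega_t$ of mean $p=1-e^{-s}$. The first $t$ predictions depend only on $\omega_1,\dots,\omega_{t-1}$, so all such expectations below are finite sums.

\begin{lemma}
\label{lem:experts}
Let $G$ be good and let $N(\omega)=|\{t\in G:a_t^\omega\ne Y_t\}|$. For every $\theta>0$,
\[
-\ln\E_\omega e^{-\theta N(\omega)}\le sk+d\theta+d\ln(1+\theta/s).
\]
\end{lemma}
\begin{proof}
Condition on the event that $\omega_t=0$ for all $t\in[T]\setminus G$, which has probability $e^{-sk}$. Then $J_T\subseteq G$. When run on $S_{J_T}$, the learner $\A$ errs in every round, so $|J_T|\le d$.

Let $r=1+(e^\theta-1)/p$, and let $N_t$ count the expert's mistakes in $G\cap[t]$. The process $e^{-\theta N_t}r^{|J_t|}$ starts at $1$. It changes only when $t\in G$ and $a^\omega_t\ne Y_t$, an event determined by the earlier bits. In that case it is multiplied by $e^{-\theta}r^{\omega_t}$, which has mean $e^{-\theta}(1-p+pr)=1$. So the process is a martingale under the conditional law. Since $r^{|J_T|}\le r^d$, the conditional mean of $e^{-\theta N}$ is at least $r^{-d}$. Thus $\E_\omega e^{-\theta N}\ge e^{-sk}r^{-d}$. Finally, $(1-e^{-x})/x$ is decreasing, so
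\[
r=e^\theta\,\frac{1-e^{-s-\theta}}{1-e^{-s}}\le e^\theta(1+\theta/s).\qedhere
\]
\end{proof}

\subsection{Suggestion Game}
\begin{definition}[Suggestion Game]
Round $t$ has four steps.
\begin{enumerate}[label=(\alph*)]
\item The learner is shown $Z_t$ and a suggestion $B_t\in\Y$.
\item It chooses a finitely supported distribution $P_t$ on $\Y$.
\item It is shown $X_t$, $Y_t$ and a weight $w_t\in[0,1]$.
\item It earns $w_tP_t(Y_t)$.
\end{enumerate}
Write $b_t=\ind[B_t\ne Y_t]$. Let $\gamma>0$, and let $C$ be a function of $k$. A learner is \emph{$(\gamma,C)$-competitive} if, for every finite sequence of examples, suggestions and weights, and every good set $G$,
\begin{equation}
\label{eq:comp}
\sum_{t=1}^T w_tP_t(Y_t)\ \ge\ \sum_{t\in G}(w_t-\gamma b_t)-C(k).
\end{equation}
\end{definition}

The learner that always follows the suggestion is $(1,0)$-competitive, since $w_t(1-b_t)\ge\max\{0,w_t-b_t\}$. To reduce $\gamma$, we let the experts supply the suggestions and aggregate the resulting learners by exponential weights. This is Algorithm~\ref{alg:mix}, which receives weights but no suggestions.

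\begin{algorithm}[ht]
\caption{$\Mix(\cB,\eta)$}
\label{alg:mix}
\KwIn{A learner $\cB$ for the suggestion game, a rate $\eta>0$}
For each $\omega$, start a copy $\cB^\omega$ of $\cB$ and set $W_0(\omega)=1$\;
\For{$t\ge1$}{
Receive $Z_t$\;
Give $Z_t$ and the suggestion $a_t^\omega$ to each $\cB^\omega$, and let $P_t^\omega$ be its response\;
Output $Q_t=\E_\omega[W_{t-1}(\omega)P_t^\omega]\,/\,\E_\omega[W_{t-1}(\omega)]$\;
Receive $X_t$, $Y_t$ and a weight $v_t\in[0,1]$, and pass them to each $\cB^\omega$\;
Set $W_t(\omega)=W_{t-1}(\omega)\exp\bigl(\eta v_tP_t^\omega(Y_t)\bigr)$\;
}
\end{algorithm}

For $v,q\in[0,1]$, define
\[
\psi_\eta(v,q)=\frac1\eta\ln\bigl(1+(e^{\eta v}-1)q\bigr),\qquad
\Delta_{\eta,\gamma}(k)=\gamma d+\frac{sk+d\ln(1+\eta\gamma/s)}{\eta}.
\]

\begin{lemma}
\label{lem:mix}
If $\cB$ is $(\gamma,C)$-competitive, then for every good set $G$ the outputs of $\Mix(\cB,\eta)$ satisfy
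\[
\sum_{t=1}^T\psi_\eta\bigl(v_t,Q_t(Y_t)\bigr)\ \ge\ \sum_{t\in G}v_t-C(k)-\Delta_{\eta,\gamma}(k).
\]
\end{lemma}
\begin{proof}
By convexity, $e^{\eta vx}\le1+(e^{\eta v}-1)x$ for $x\in[0,1]$. Hence $\E_\omega W_t/\E_\omega W_{t-1}\le1+(e^{\eta v_t}-1)Q_t(Y_t)$, and the left-hand side is at least $\eta^{-1}\ln\E_\omega W_T$. Applying \eqref{eq:comp} to $\cB^\omega$ gives
\[
\eta^{-1}\ln W_T(\omega)\ge\sum_{t\in G}v_t-\gamma N(\omega)-C(k)
\]
for every $\omega$. The claim follows from Lemma~\ref{lem:experts} with $\theta=\eta\gamma$.
\end{proof}

The quantity $\psi_\eta(v,q)$ can exceed the actual reward $vq$. An outside suggestion lets us remove the difference. We move a little probability to the suggested label, which covers the difference when the suggestion is right. When it is wrong, we slightly reduce the weight passed to $\Mix$. In the lower bound of Lemma~\ref{lem:mix}, this reduction costs nothing outside $G$.

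\begin{lemma}
\label{lem:step}
If there is a $(\gamma,C)$-competitive learner $\cB$, then for every $\eta>0$ there is an $(\eta,\,C+\Delta_{\eta,\gamma})$-competitive learner.
\end{lemma}
\begin{proof}
Let $\alpha=(1-e^{-\eta})/\eta\in(0,1)$, and let $\delta_y$ denote the point mass at $y$. The new learner runs $\Mix(\cB,\eta)$. Its prediction, and the weight that it passes to $\Mix$ after seeing $Y_t$ and $w_t$, are
\[
P_t=\alpha Q_t+(1-\alpha)\delta_{B_t},\qquad v_t=w_te^{-\eta b_t}.
\]
Write $q=Q_t(Y_t)$. We claim that $\psi_\eta(v_t,q)\le w_tP_t(Y_t)$.

If $b_t=1$, then $\ln(1+x)\le x$ and $e^{\eta v_t}-1\le v_t(e^\eta-1)$ give
\[
\psi_\eta(v_t,q)\le qv_t\,\frac{e^\eta-1}{\eta}=w_t\alpha q=w_tP_t(Y_t).
\]
If $b_t=0$, then $v_t=w_t$. By concavity, $1-e^{-\eta w_t}\ge w_t(1-e^{-\eta})$, so
\begin{equation}
\label{eq:right}
\psi_\eta(w_t,q)=w_t+\frac1\eta\ln\bigl(1-(1-q)(1-e^{-\eta w_t})\bigr)\le w_t\bigl(1-\alpha(1-q)\bigr).
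\end{equation}
The last expression equals $w_tP_t(Y_t)$, which proves the claim. Now sum over $t$, apply Lemma~\ref{lem:mix}, and use $v_t\ge w_t-\eta b_t$.
\end{proof}

\subsection{From suggestions to learners}
We apply Lemma~\ref{lem:step} along a geometric sequence of rates. The smallest rate is of order $\sqrt s$, and there the logarithm in $\Delta_{\eta,\gamma}$ is a constant. At larger rates the logarithm grows, but it is divided by a geometrically growing number.

\begin{theorem}
\label{thm:reduction}
For every $\eta>0$ there is a learner for the game of Definition~\ref{def:game} such that, for every sequence of any length $T$ and every good set $G$,
\[
M-k\ \le\ \eta\min\Bigl\{\frac T8,\frac M2\Bigr\}+\frac{\eta k}{15}+\frac{6.4\,d}{\eta}+2.1\,d .
\]
\end{theorem}
\begin{proof}
Set $s=\eta^2/16$. Let $n$ be the least positive integer with $16^n\eta\ge1$. Put $\eta_j=16^j\eta$ for $0\le j<n$, and $\eta_n=1$. Let $\cB_n$ be the learner that follows the suggestion. For $j=n-1,\dots,1$, obtain $\cB_j$ from $\cB_{j+1}$ by Lemma~\ref{lem:step} with rate $\eta_j$. Then $\cB_1$ is $\bigl(\eta_1,\sum_{j=1}^{n-1}\Delta_{\eta_j,\eta_{j+1}}\bigr)$-competitive.

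Our learner is $\Mix(\cB_1,\eta)$, run with all weights equal to $1$. Write $q_t=Q_t(Y_t)$, so that $\sum_tq_t=T-M$. Lemma~\ref{lem:mix} gives
\[
\sum_{t=1}^T\psi_\eta(1,q_t)\ge T-k-\sum_{j=0}^{n-1}\Delta_{\eta_j,\eta_{j+1}}(k).
\]
Hoeffding's lemma states that $\ln\E e^{\eta\xi}\le\eta\E\xi+\eta^2/8$ for a random variable $\xi\in[0,1]$ (see \cite{CL06}). Hence $\psi_\eta(1,q)\le q+\eta/8$. Also, \eqref{eq:right} and $\alpha\ge1-\eta/2$ give $\psi_\eta(1,q)\le q+\eta(1-q)/2$. Therefore
\[
M-k\le\eta\min\{T/8,M/2\}+\sum_{j=0}^{n-1}\Delta_{\eta_j,\eta_{j+1}}(k).
\]
It remains to bound the three parts of the last sum. Since $\eta_j<1$ for $1\le j<n$, we have $d\sum_{j=1}^n\eta_j\le(1+\frac{16}{15})d\le2.1d$. Next, $\sum_{j<n}sk/\eta_j\le\frac{\eta k}{16}\cdot\frac{16}{15}=\frac{\eta k}{15}$. Finally, $\eta_j\eta_{j+1}/s\le256^{j+1}$, so
\[
\sum_{j=0}^{n-1}\frac{d\ln(1+\eta_j\eta_{j+1}/s)}{\eta_j}
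\le\frac{d\ln257}{\eta}\sum_{j\ge0}\frac{j+1}{16^j}
=\Bigl(\frac{16}{15}\Bigr)^2\frac{d\ln257}{\eta}\le\frac{6.4\,d}{\eta}.\qedhere
\]
\end{proof}

Our main result follows by choosing $\eta$.

\begin{theorem}
\label{thm:main}
Let $\Y$ and $\U$ be arbitrary, and suppose $1\le L=\LU(\cH)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every $T$, there is a learner with $\Reg\le3\sqrt{LT}$ on all sequences of length $T$.
\item There is a single learner that, on every finite sequence, has
\[
\Reg\le19\sqrt{L\cdot\OPT}+361L .
\]
\item For all integers $T\ge L$ and $0\le k\le T$, every learner has $\Reg\ge\frac16\sqrt{L(k+L)}$ on some sequence of length $T$ with $\OPT\le k$.
\end{enumerate}
In particular, for $T$ and $k$ as in (c), the optimal regret over sequences of length $T$ with $\OPT\le k$ is $\Theta(\sqrt{Lk}+L)$.
\end{theorem}
\begin{proof}
For (a) and (b), take $\A$ from Lemma~\ref{lem:soa} and $d=L$. Let $G$ be the set of rounds fitted by a best hypothesis. Then $G$ is good and $k=\OPT$.

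(a) If $T<9L$, then $\Reg\le T\le3\sqrt{LT}$. Otherwise use Theorem~\ref{thm:reduction} with $\eta=6\sqrt{L/T}$. Since $k\le T$ and $L\le\sqrt{LT}/3$,
\[
\Reg\le\Bigl(\frac68+\frac6{15}+\frac{6.4}6+\frac{2.1}3\Bigr)\sqrt{LT}\le3\sqrt{LT}.
\]

(b) We use the doubling trick on the learner's own loss. In phase $i=0,1,\dots$, run a fresh copy of the learner of Theorem~\ref{thm:reduction} with $\eta=2^{-i}$. End the phase as soon as the sum of $1-P_t(Y_t)$ over its rounds is at least $16\cdot4^iL$. Let $M_i\le17\cdot4^iL$ be the final value of this sum, and let $k_i$ count the rounds of the phase outside $G$. The rounds of $G$ in a phase form a good set for that phase. Hence either $M_i\le k_i$, or
\[
M_i-k_i\le\Bigl(\frac12+\frac1{15}\Bigr)2^{-i}M_i+6.4\cdot2^iL+2.1L\le19\cdot2^iL .
\]
Let $I$ be the last phase. If $I\ge1$, then phase $I-1$ was completed, so $M\ge4^{I+1}L$. Summing over the phases gives
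\[
M-k\le19\cdot2^{I+1}L\le19\sqrt{LM}.
\]
If $I=0$, then $M\le17L$, and $M-k\le19\sqrt{LM}$ holds as well. This inequality implies $\sqrt M\le\sqrt k+19\sqrt L$. Substituting back proves (b).

(c) We use the block argument of \cite{BPS09}. Let $n=\max\{1,\lfloor k/L\rfloor\}$, so that $nL\le T$ and $n\ge(k+L)/(3L)$. Start at the root of a shattered tree of depth $L$. At each node, present $n$ examples chosen independently and uniformly from its two outgoing edges. Then descend along the edge that was chosen more often, breaking ties in a fixed way. Let $h$ fit the resulting path. Fill the remaining rounds with copies of an example on that path.

The loss of $h$ is at most $L\lfloor n/2\rfloor\le k$. In each block the learner makes at least $n/2$ mistakes in expectation, because the two examples have the same perturbed input and different labels. The loss of $h$ in the block is at most $(n-|\sigma|)/2$, where $\sigma$ is a sum of $n$ independent uniform signs. By H\"older's inequality, $\E|\sigma|\ge(\E\sigma^2)^{3/2}/(\E\sigma^4)^{1/2}\ge\sqrt{n/3}$. So the regret, averaged over the random sequence, is at least $\frac L2\sqrt{n/3}\ge\frac16\sqrt{L(k+L)}$.
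\end{proof}

\section{Robust online learning with bandit feedback}
\label{sec:bandit}
Let $|\Y|=K<\infty$. In step (c) of Definition~\ref{def:game}, the learner is now shown only $X_t$ and the bit $F_t=\ind[\yhat_t=Y_t]$. The sequence of examples is fixed before the game starts. For $K=2$ the bit reveals $Y_t$, and Theorem~\ref{thm:main} applies. We therefore assume $K\ge3$.

\subsection{Upper bound}
Following \cite{DH13}, we run the Exp4 algorithm \cite{ACFS02} over experts that guess the mistakes of a realizable learner. Only one label is correct in each round. This lets us increase the learning rate by a factor of $\ln K$, which changes the base of the logarithm in their bound to $K$.

\begin{theorem}
\label{thm:bandit-upper}
Let $K\ge3$, let $d\ge\max\{1,\LU(\cH)\}$ be an integer, and let $T\ge Kd$. With bandit feedback, there is a learner with $\Reg\le6\sqrt{KdT\log_K(T/d)}$ on all sequences of length $T$.
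\end{theorem}
\begin{proof}
Let $\A$ be the learner of Lemma~\ref{lem:soa}. An expert is specified by a set $J\subseteq[T]$ with $|J|\le d$ and a map $g:J\to\Y$. In a round $t\in J$, it votes for $g(t)$ and afterwards adds $(Z_t,X_t,g(t))$ to its memory. In other rounds it votes for the prediction of $\A$ given its memory. There are at most $(eKT/d)^d\le(T/d)^{3d}$ experts.

Scan the rounds fitted by a best hypothesis. Whenever $\A$, given the examples selected so far, errs in such a round $t$, select that example, add $t$ to $J$ and set $g(t)=Y_t$. By Lemma~\ref{lem:soa}, $|J|\le d$. The resulting expert is correct in at least $T-\OPT$ rounds.

Put $\mu=\sqrt{d\log_K(T/d)/(KT)}$ and $\eta=\mu\ln K$. The claimed bound equals $6K\mu T$, so we may assume $K\mu\le1/2$. Every expert starts with weight $1$. Let $Q_t(y)$ be the fraction of the weight voting for $y$, and predict according to $P_t(y)=(1-K\mu)Q_t(y)+\mu$. If $F_t=1$, multiply the weights of the experts that voted for $\yhat_t$ by $\exp(\eta/P_t(\yhat_t))$. If $F_t=0$, leave the weights unchanged.

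Let $W_t$ be the total weight after round $t$. Condition on the past, and write $P=P_t(Y_t)$, $Q=Q_t(Y_t)$ and $a=\eta/P$. Then $Q\le2P$, $Q\le P+K\mu$ and $a\le\ln K$. Since $(e^a-1-a)/a^2$ is increasing, $e^a-1\le a+a^2K/\ln^2K$. Thus the conditional mean of $\ln(W_t/W_{t-1})$ is
\[
P\ln\bigl(1+Q(e^a-1)\bigr)\le\eta Q+\frac QP\cdot\frac{\eta^2K}{\ln^2K}\le\eta\Bigl(P+K\mu+\frac{2K\mu}{\ln K}\Bigr)\le\eta(P+3K\mu).
\]
The expected logarithm of an expert's final weight is $\eta$ times its number of correct votes. Therefore
\[
\eta(T-\OPT)\le\E\ln W_T\le3d\ln(T/d)+\eta(T-M+3K\mu T).
\]
This gives $\Reg\le3d\log_K(T/d)/\mu+3K\mu T=6K\mu T$.
\end{proof}

\subsection{Lower bound}
The lower bound needs no perturbations. It uses a default label that is usually the best prediction but whose feedback is uninformative, in the spirit of \cite{ECK24}. The other labels come from linear functions over a finite field, a class that Long \cite{Lon17} used for realizable bandit lower bounds. Enlarging the field increases the information that the learner must collect, while the dimension stays bounded. A related logarithmic factor appears in batch learning with bounded noise \cite{MN06}.

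\begin{theorem}
\label{thm:bandit-lower}
For all integers $K,d\ge3$ there is a class $\cH$ with $K$ labels, $\U(x)=\{x\}$ and $\LU(\cH)\le d$ that has the following property. For every $T\ge Kd$, every learner with bandit feedback has
\[
\Reg\ge\frac1{960}\sqrt{KdT\log_K(T/d)}
\]
on some sequence of length $T$.
\end{theorem}
\begin{proof}
\emph{The class.} Let $m=K-1$ and $\Y=\{0,1,\dots,m\}$. Let $\X$ be the disjoint union of the spaces $\F_q^d$ over the primes $q>m$, and regard $[m]$ as a subset of each $\F_q$. For $u\in\F_q^d$, define
\[
h_u(x)=\begin{cases}\langle u,x\rangle&\text{if $x\in\F_q^d$ and $\langle u,x\rangle\in[m]$,}\\0&\text{otherwise.}\end{cases}
\]
Let $\cH$ consist of all these functions.

A nonzero value of $h_u(x)$ reveals both $q$ and $\langle u,x\rangle$. Consider the full-feedback learner that stores the points with nonzero labels, computes $h_u$ by linearity on their span, and predicts $0$ elsewhere. On a realizable sequence, each of its mistakes increases the dimension of the span, so it makes at most $d$ mistakes. A shattered tree of depth $d+1$ would force $d+1$ mistakes on this deterministic learner. Hence $\LU(\cH)\le d$.

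\medskip
\emph{The distribution.} Let $\rho=T/d\ge K$ and $q_0=16\sqrt{K\rho\ln K/\ln\rho}$. By Bertrand's postulate, we can fix a prime $q\in[q_0,2q_0]$. Since $x/\ln x$ is increasing for $x\ge e$, and $\ln\rho\le\sqrt\rho$, we have
\begin{equation}
\label{eq:q}
q\ge16K\ge48,\qquad\ln q\ge\tfrac14\ln\rho .
\end{equation}
For $u\in\F_q^d$, let $\PP_u$ be the law under which the examples are drawn independently as follows. The point $Z_t=X_t$ is uniform in $\F_q^d$. With probability $2/5$, set $Y_t=0$. Otherwise set $Y_t=h_u(X_t)$ if $h_u(X_t)\ne0$, and draw $Y_t$ uniformly from $[m]$ if $h_u(X_t)=0$.

Let $\PP$ and $\E$ refer to first drawing $u$ uniformly from $\F_q^d\setminus\{0\}$ and then using $\PP_u$. The law $\PP_0$, with expectation $\E_0$, serves as a reference. It suffices to bound the average regret under $\PP$. By fixing the learner's random choices, we may assume that it is deterministic.

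Given $u$ and $X_t$, the label $h_u(X_t)$ is more likely than any other label by at least $1/10$. Indeed, the gap is $3/5-2/5$ when $h_u(X_t)\ne0$, and $2/5-3/(5m)$ otherwise. So the average regret is at least $D/10$, where
\[
D=\E\sum_{t=1}^T\ind[\yhat_t\ne h_u(X_t)].
\]
Let $\lambda=mT/q$, the expected number of rounds with $h_u(X_t)\ne0$. We will show that $D\ge\lambda/2$. This proves the theorem, since $m\ge2K/3$ gives
\[
\frac{\lambda}{20}\ge\frac{KT}{60q_0}=\frac1{960}\sqrt{KdT\log_K\rho}.
\]
Suppose, for a contradiction, that $D<\lambda/2$. Then
\begin{equation}
\label{eq:explore}
\sum_{t=1}^T\PP(\yhat_t\ne0)\le D+\lambda\le\frac{3\lambda}2 .
\end{equation}

\medskip
\emph{Likelihood ratios.} Let $\Lambda_t(u)$ be the likelihood ratio of the observations $(X_i,F_i)_{i\le t}$ under $\PP_u$ relative to $\PP_0$. If $\yhat_t=0$ or $h_u(X_t)=0$, then $F_t$ has the same conditional law under both. Otherwise, $F_t=1$ has conditional probability $\nu=3/(5m)\le3/10$ under $\PP_0$. Under $\PP_u$, this probability is $3/5$ if $h_u(X_t)=\yhat_t$, and $0$ if not. In these two cases the ratio for round $t$ is at most $m$ and at most $1/(1-\nu)\le e^{\nu/(1-\nu)}\le e^{1/m}$, respectively. Hence $\Lambda_t(u)\le\exp\bigl(\sum_{i\le t}c_i(u)\bigr)$, where
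\[
c_t(u)=\ind[\yhat_t\ne0]\Bigl(\ln m\cdot\ind[h_u(X_t)=\yhat_t]+\frac1m\,\ind[h_u(X_t)\ne0]\Bigr).
\]
For $u\ne0$, define
\[
I_t(u)=\ind\Bigl[\sum_{i<t}c_i(u)\le(d-2)\ln q\Bigr],\qquad
\pi_t(u)=\frac{I_t(u)\Lambda_{t-1}(u)}{q^d-1}\le\frac{q^{d-2}}{q^d-1}\le\frac2{q^2}.
\]
For each $u$, both quantities are determined by the observations before round $t$. The point $X_t$ is uniform and independent of these observations under every $\PP_u$. So, for any function $f$ of $u$, $X_t$ and the earlier observations,
\begin{equation}
\label{eq:change}
\E[I_t(u)f]=\E_0\sum_{u\ne0}\pi_t(u)f .
\end{equation}
Note that $\yhat_t$ is a function of $X_t$ and the earlier observations.

\medskip
\emph{No nonzero label receives much weight.} For $y\in[m]$, let
\[
V_t(y)=\sum_{u\ne0}\pi_t(u)\ind[\langle u,X_t\rangle=y],\qquad
\bar V_t=\frac1q\sum_{u\ne0}\pi_t(u).
\]
Each event $\{\langle u,X_t\rangle=y\}$ has probability $1/q$. For two distinct nonzero vectors, the events are independent if the vectors are linearly independent. Otherwise they are disjoint, because $y\ne0$. Thus, given the past, $V_t(y)$ has mean $\bar V_t$ and variance at most $\frac1q\sum_u\pi_t(u)^2\le2\bar V_t/q^2$.

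The inequality $a\le b+a^2/(4b)$ for $b>0$, applied with $a=V_t(y)-\bar V_t$ and $b=\bar V_t$, gives
\[
\max_{y\in[m]}V_t(y)\le2\bar V_t+\xi_t,\qquad\text{where}\quad
\xi_t=\sum_{y\in[m]}\frac{(V_t(y)-\bar V_t)^2}{4\bar V_t}.
\]
Here we set $\xi_t=0$ if $\bar V_t=0$. The variance bound gives $\E_0\xi_t\le m/(2q^2)$. By \eqref{eq:change}, $\E_0[\ind[\yhat_t\ne0]\bar V_t]\le\PP(\yhat_t\ne0)/q$. Together with \eqref{eq:explore}, these bounds yield
\begin{equation}
\label{eq:Xi}
\Xi:=\sum_{t=1}^T\E_0\Bigl[\ind[\yhat_t\ne0]\max_{y\in[m]}V_t(y)\Bigr]\le\frac{3\lambda}q+\frac{mT}{2q^2}\le\frac{4\lambda}q .
\end{equation}

\medskip
\emph{The contradiction.} Two more applications of \eqref{eq:change} give
\[
\E\sum_{t=1}^TI_t(u)\ind[\yhat_t=h_u(X_t)\ne0]\le\Xi,\qquad
\E\sum_{t=1}^TI_t(u)c_t(u)\le(\ln m+1)\,\Xi\le2\,\Xi\ln K .
\]
Suppose $I_t(u)=0$ for some $t\le T$. Considering the first such $t$ and using \eqref{eq:q} and $d\ge3$, we get
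\[
\sum_{i=1}^TI_i(u)c_i(u)>(d-2)\ln q\ge\frac d{12}\ln\rho .
\]
By Markov's inequality and \eqref{eq:Xi}, this event has probability at most
\[
\frac{24\,\Xi\ln K}{d\ln\rho}\le\frac{96K\rho\ln K}{q^2\ln\rho}\le\frac{96}{256}=\frac38 .
\]
So $\E I_t(u)\ge5/8$ for every $t\le T$. Given $u$ and the past, $h_u(X_t)\ne0$ has probability $m/q$. Since $\Xi\le\lambda/12$ by \eqref{eq:q} and \eqref{eq:Xi}, we conclude that
\[
D\ge\E\sum_{t=1}^TI_t(u)\ind[h_u(X_t)\ne0]-\Xi\ge\frac{5\lambda}8-\frac\lambda{12}>\frac\lambda2 .
\]
This contradicts our assumption.
\end{proof}

\section{Hidden clean inputs and uncertain perturbation sets}
\label{sec:hidden}
We return to the setting where $Y_t$ is revealed. Definition~\ref{def:dim}, Lemma~\ref{lem:soa} and Section~\ref{sec:full} use only that each example has a visible input and a label, and that each hypothesis fits some set of examples. They remain valid for any other notion of fitting. For instance, Theorem~\ref{thm:main} holds for partial concept classes \cite{AHHM21}, where a concept fits a labeled point if it is defined and correct there. We use this observation for two further questions raised in \cite{Ash26}.

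First suppose that $X_t$ is never revealed. Say that $h$ fits the pair $(z,y)$ if it fits the example $(z,x,y)$ for some $x$. Let $\LU^\circ(\cH)$ be the dimension of Definition~\ref{def:dim}, with pairs in place of examples.

\begin{corollary}
Suppose the clean inputs are hidden, and let $\OPT$ still denote the robust loss of the best hypothesis on the true sequence. If $1\le\LU^\circ(\cH)<\infty$, then all parts of Theorem~\ref{thm:main} hold with $L=\LU^\circ(\cH)$. If $\LU^\circ(\cH)=\infty$, then the optimal regret is at least $T/2$.
\end{corollary}
\begin{proof}
A hypothesis that fits $(Z_t,X_t,Y_t)$ also fits $(Z_t,Y_t)$. So the best loss on the pairs is at most $\OPT$, and the upper bounds on $M$ in (a) and (b) carry over.

For (c), generate the sequence of pairs and the hypothesis $h$ as before, and then choose the clean inputs. Every pair in the tree is fitted by some hypothesis, so it extends to an example. Whenever $h$ fits the pair, choose an extension that $h$ fits. This changes neither the learner's predictions nor the loss of $h$. If the dimension is infinite, do the same with a uniformly random path in a shattered tree of depth $T$. Then $\OPT=0$, and the learner makes at least $T/2$ mistakes in expectation.
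\end{proof}

\begin{remark}
Hiding the clean input can make a class unlearnable. Let $\X=\mathbb N\sqcup(\{0,1\}^{\mathbb N}\times\mathbb N)$, with $\U(n)=\X$ and $\U((f,n))=\{(f,n),n\}$. For $g\in\{0,1\}^{\mathbb N}$, let $h_g(n)=h_g((g,n))=g(n)$, and let $h_g((f,n))=1-g(n)$ for $f\ne g$. Each example is fitted by at most one $h_g$, so $\LU(\cH)\le1$. But $h_g$ fits every pair $(n,g(n))$, so $\LU^\circ(\cH)=\infty$.
\end{remark}

Next suppose that $X_t$ is revealed, but the learner knows only that the true perturbation function $\U^*$ belongs to a family $\cG$, of any cardinality. Say that $(h,\U)\in\cH\times\cG$ fits the triple $(z,x,y)$ if $z\in\U(x)$ and $h$ equals $y$ on $\U(x)$. Let $\mathrm L_\cG(\cH)$ be the resulting dimension.

\begin{corollary}
If $1\le L=\mathrm L_\cG(\cH)<\infty$, then the optimal deterministic mistake bound in the realizable case is $L$. Moreover, parts (a) and (b) of Theorem~\ref{thm:main} hold with $\OPT$ computed for $\U^*$. If $\mathrm L_\cG(\cH)=\infty$, then the optimal regret is at least $T/2$.
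\end{corollary}
\begin{proof}
We always have $Z_t\in\U^*(X_t)$. So the number of rounds that $(h,\U^*)$ does not fit is the $\U^*$-robust loss of $h$. The upper bounds follow from Lemma~\ref{lem:soa} and Theorem~\ref{thm:main}, applied to $\cH\times\cG$.

Each path in a shattered tree is fitted by a single pair $(h,\U)$, so it is a legal and realizable sequence for $\U^*=\U$. Always taking an edge whose label differs from the prediction forces $L$ mistakes on a deterministic learner. If the dimension is infinite, a random path of length $T$ forces at least $T/2$ expected mistakes on any learner.
\end{proof}

\section{Conclusion}
We determined the optimal regret of robust online learning, up to universal constants, for every class and label space and as a function of the loss of the best hypothesis. With full feedback no logarithmic factor is needed. With bandit feedback and at least three labels, the worst-case rate contains the factor $\sqrt{\log_K(T/L)}$. Several questions remain.
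\begin{itemize}
\item What is the smallest constant that can replace $3$ in Theorem~\ref{thm:main}(a)?
\item Our bandit bounds match in the worst case over classes, when the bound on the dimension is at least three. What are the rates in dimensions one and two, and which parameter determines the rate of a given class?
\item Can the suggestion game be adapted to real-valued losses, so as to give optimal rates for robust online regression?
\end{itemize}

\end{document}
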